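\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\mh}{\widehat{m}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\dist}{\operatorname{dist}}
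\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\dotprod}[1]{\left\langle #1\right\rangle}
\newcommand{\algname}{\texttt{TP\_DSGT}}
\newcommand{\dsgt}{\texttt{DSGT}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{Two-Point Snap-Shot Gradient Tracking:\\
Optimal Strongly Convex Decentralized Stochastic Optimization\\
with Smooth Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complexity bounds for decentralized stochastic gradient methods usually pay for the interaction between noise and the network, through an extra term or through logarithmic factors.
We remove this cost when the sample losses are convex and $L$-smooth, the objective is $\mu$-strongly convex, and each sample may be evaluated at two points.
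Let $\kappa=L/\mu$, let $\theta$ be the spectral gap, and put $\tau=\theta^{-1/2}$ for a static network and $\tau=\theta^{-1}$ for an i.i.d.\ random one.
For any number $m$ of agents and gradient variance $\sigma^2$, our snap-shot gradient tracking method reaches accuracy $\varepsilon$ with
$\cO\big(\tau\sqrt{\kappa}\log\frac{\Delta}{\varepsilon}\big)$ communication rounds and
$\cO\big(\frac{\sigma^2}{m\mu\varepsilon}+\sqrt{\kappa}\log\frac{\Delta}{\varepsilon}\big)$ parallel gradient rounds.
Here $\Delta$ bounds the initial gap, the initial gradients and the noise, and only absolute constants are hidden.
If the variance is bounded only at the minimizer, $\cO(\frac{\kappa}{m}\log\frac\Delta\varepsilon)$ more gradient rounds suffice.
These bounds are optimal among all randomized algorithms, on worst-case networks and in high dimension, when $\kappa\ge2$, $m\ge\theta^{-1/2}$, and $\theta$ and $\varepsilon/\Delta$ are below a constant.
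The second evaluation is necessary.
If moreover $\sigma^2=L\Delta$ and $\Delta/\varepsilon\ge(\kappa/\theta)^{50}$, then every algorithm that evaluates each sample once needs order $\tau\sqrt\kappa\log^2\frac\Delta\varepsilon$ rounds in total, even with identical local functions, additive Gaussian noise and arbitrarily many agents.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study a network of $m$ agents that minimize
\begin{equation}\label{eq:prob}
f(x):=\frac1m\sum_{i=1}^m f_i(x),\qquad f_i(x):=\EE_{\xi\sim\mathcal D^{(i)}}f_i(x,\xi),\qquad x\in\RR^d .
\end{equation}
Agent $i$ can sample only from $\mathcal D^{(i)}$ and can exchange messages only with its neighbors.
A basic goal, prominent since \cite{lian}, is to use the samples as efficiently as a centralized method while paying as little as possible for the network.

Consider smooth, strongly convex problems with condition number $\kappa=L/\mu$, gradient variance $\sigma^2$ and spectral gap $\theta$.
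An iteration consists of one stochastic gradient per agent and one communication round.
The iteration complexity of distributed stochastic gradient tracking (\dsgt) \cite{pu} contains the centralized term $\sigma^2/(m\mu\varepsilon)$ and a second noise term $\sqrt L\sigma/(\mu\theta^{3/2}\sqrt\varepsilon)$.
Koloskova et al.\ \cite{kls} improved the second term for mixing matrices whose eigenvalues stay away from $-1$.
Alghunaim et al.\ \cite{acs} showed that, without such a restriction, the corresponding steady-state error of \dsgt\ cannot be improved.
Ye and Chang \cite{yechang} changed the algorithm instead.
Building on the snap-shot tracker of Song et al.\ \cite{song}, they reported the complexity
\begin{equation}\label{eq:yc}
\cO\left(\frac{\sigma^2}{m\mu\varepsilon}+\frac{\tau\sqrt L\,\sigma}{\mu\sqrt\varepsilon}+\frac{\tau\kappa}{\varepsilon^{1/3}}\right),
\end{equation}
with $\tau=\theta^{-1}$ on random networks and $\tau=\theta^{-1/2}$ on static ones.

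The natural target for this line of work is
\begin{equation}\label{eq:target}
\frac{\sigma^2}{m\mu\varepsilon}+\tau\sqrt\kappa\,\log\frac{\Delta}{\varepsilon},
\end{equation}
where $\Delta$ measures the initial error.
The first term is needed even if communication is free.
The second is needed even if there is no noise \cite{scaman,kggr}, and noiseless methods attain it up to a constant \cite{scaman,ksr,kggr,song,lilin}.
With noise, the best results that we know reach \eqref{eq:target} only up to logarithmic factors.
They are due to Sun and Yuan \cite{sunyuan} and Kluger et al.\ \cite{kluger}, whose methods gossip to high accuracy at every accelerated step.
This leaves the following question:
\emph{can the cost of noise and the cost of the network be separated completely, for any number of agents?}

We show that the answer depends on how the snap-shot is used.
The method of \cite{yechang} stores a stochastic gradient at the snap-shot and subtracts it from gradients of \emph{other} samples, so each sample is evaluated at one point.
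We instead carry the snap-shot gradient forward by differences in which the \emph{same} sample is evaluated at two points.
Assume that the losses $f_i(\cdot,\xi)$ are convex and $L$-smooth, that $f$ is $\mu$-strongly convex, and that the variance at $x$ is at most $\sigma^2+A(f(x)-f^*)$.
Let $\Delta$ be as in \eqref{eq:Delta} below.
Our method, \algname, uses
\begin{equation}\label{eq:ours}
T_c=\cO\left(\tau\sqrt\kappa\log\frac\Delta\varepsilon\right)
\quad\text{and}\quad
T_g=\cO\left(\frac{\sigma^2}{m\mu\varepsilon}+\Big(\sqrt\kappa+\frac{A}{m\mu}\Big)\log\frac\Delta\varepsilon\right)
\end{equation}
communication rounds and parallel gradient rounds, respectively (Theorem~\ref{thm:upper}).
Thus it communicates as little as an optimal noiseless method and computes as little as an optimal centralized mini-batch method \cite{ws21}.
For $A=0$ its iteration complexity is \eqref{eq:target} up to a constant.

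Theorem~\ref{thm:lower} shows that both bounds in \eqref{eq:ours} are optimal on worst-case networks and in high dimension, when $\kappa\ge2$, $m\ge\theta^{-1/2}$, and $\theta$ and $\varepsilon/\Delta$ are small.
The methods of \cite{yechang,sunyuan,kluger} need neither smooth losses nor a second evaluation, so one may ask whether that evaluation is only a convenience.
Theorem~\ref{thm:sep} shows that it is not.
In the same setting, with $\sigma^2=L\Delta$ and $\Delta/\varepsilon\ge(\kappa/\theta)^{50}$, every one-point algorithm needs at least
\begin{equation}\label{eq:log2}
c\,\tau\sqrt\kappa\,\log^2\frac\Delta\varepsilon
\end{equation}
rounds, even for smooth strongly convex losses and arbitrarily large $m$.
Hence \eqref{eq:target} is attainable with two evaluations per sample and is not attainable with one.

Several of our tools are known.
The recursive gradient estimator is \texttt{SARAH} \cite{sarah}.
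It was combined with gradient tracking for nonconvex finite sums in \cite{xkk,destress}, and \cite{destress} already uses different gossip depths for inner and outer steps.
We bound gradient increments by the Bregman term of the accelerated analysis, as Li and Lin \cite{lilin} did without noise.
Our anchor variable is related to the negative momentum of \cite{katyusha} and to the proximal term of gradient sliding \cite{sliding}.
What is new is that epochs of about $\log m$ steps can pay for one accurate averaging, and that the resulting time-correlated error can be absorbed with no loss in either complexity.
Our lower bounds use chains that are revealed at random \cite{arjevani,wbss,tyurin} and a random rotation with a soft projection \cite{carmon}.
Expanders were used to obtain a logarithmic factor in a different, noiseless problem in \cite{yarmoshik}.

\section{Notation and Assumptions}

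A bold letter such as $\xb\in\RR^{m\times d}$ stacks the local vectors $\xb^{(i)}$ as rows, and $\bar x$ is their average.
We put $\bPi=I-\one\one^\top/m$ and
\[
|\xb|^2:=\frac1m\sum_{i=1}^m\|\xb^{(i)}\|^2=\norm{\bar x}^2+|\bPi\xb|^2 .
\]
The matrices $\nabla F(\xb)$ and $\nabla F(\xb,\xi)$ have rows $\nabla f_i(\xb^{(i)})$ and $\nabla f_i(\xb^{(i)},\xi^{(i)})$.
All samples are independent.
The letters $c,c_0,c_1,C$ and the notation $\cO(\cdot)$, $\Theta(\cdot)$ refer to positive absolute constants only.

\begin{assumption}\label{ass:f}
Every loss $f_i(\cdot,\xi)$ is convex and $L$-smooth, and $\EE\nabla f_i(x,\xi)=\nabla f_i(x)$.
The objective $f$ is $\mu$-strongly convex, with minimizer $x^*$ and minimum $f^*$.
\end{assumption}

\begin{assumption}\label{ass:noise}
There are $\sigma\ge0$ and $A\in[0,4L]$ such that, for all $x\in\RR^d$,
\[
\frac1m\sum_{i=1}^m\EE\norm{\nabla f_i(x,\xi)-\nabla f_i(x)}^2\le\sigma^2+A\big(f(x)-f^*\big).
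\]
\end{assumption}

The bounded noise assumption of \cite{yechang} gives $A=0$.
If $\sigma_*^2$ denotes the left-hand side at $x^*$, then Assumption~\ref{ass:f} alone gives Assumption~\ref{ass:noise} with $(\sigma^2,A)=(2\sigma_*^2,4L)$, by Lemma~\ref{lem:coco}.

All agents start at $x_0$, and $\Delta$ is any number with
\begin{equation}\label{eq:Delta}
f(x_0)-f^*\le\Delta,\qquad \frac1m\sum_{i=1}^m\norm{\nabla f_i(x_0)}^2\le2L\Delta,\qquad \sigma^2\le4L\Delta .
\end{equation}
It enters our bounds only through $\log(\Delta/\varepsilon)$.

A mixing matrix is a symmetric, doubly stochastic $W\in[0,1]^{m\times m}$.
Agents $i$ and $j$ are neighbors when $W_{ij}>0$.
We treat both network models of \cite{yechang}.

\begin{assumption}\label{ass:mix}
For some $\theta\in(0,1]$, one of the following holds.
\begin{itemize}
\item \emph{Static network.} Every round uses the same $W$, and $\lambda_2(W)\le1-\theta$. We put $\tau=\theta^{-1/2}$.
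\item \emph{Random network.} The rounds use i.i.d.\ mixing matrices, independent of the samples, and $\EE|\bPi W\xb|^2\le(1-\theta)^2|\bPi\xb|^2$ for all $\xb$. We put $\tau=\theta^{-1}$.
\end{itemize}
\end{assumption}

\begin{definition}\label{def:alg}
An algorithm consists of $T_g$ gradient rounds and $T_c$ communication rounds, in an order fixed in advance.
In a gradient round, each agent $i$ chooses a point $x$ and observes only $\nabla f_i(x,\xi)$, where $\xi$ is a fresh sample or one that it drew earlier.
In a communication round, each agent sends arbitrary messages to its neighbors.
The agents know the parameters and the law of the network, and may share random bits.
The algorithm is \emph{one-point} if each sample is evaluated once, and \emph{two-point} if each is evaluated at most twice.
It is \emph{$\varepsilon$-accurate} if the local outputs satisfy $\frac1m\sum_i\EE f(\hat x^{(i)})-f^*\le\varepsilon$.
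\end{definition}

Such an algorithm can be run in $T_g+T_c$ iterations, and a $T$-iteration method has $T_g=T_c=T$.
So $T_g+T_c$ is the iteration complexity up to a factor of two.
Our method uses the network only through the following standard fact.

\begin{lemma}\label{lem:mix}
Let Assumption~\ref{ass:mix} hold and let $\varrho\in(0,1)$.
In $\lceil\tau\log_2(2/\varrho)\rceil$ communication rounds the agents can apply a matrix $M=\mathrm{Mix}(\varrho)$, independent of the past, such that $M\one=\one$, $\one^\top M=\one^\top$ and $\EE|\bPi M\xb|^2\le\varrho^2|\bPi\xb|^2$ for all $\xb$.
\end{lemma}

\section{Two-Point Snap-Shot Gradient Tracking}\label{sec:upper}

This section describes \algname\ and proves \eqref{eq:ours}.
The lemmas are proved in Appendix~\ref{app:upper}.

\subsection{Algorithm Description}

Fix $0<\varepsilon\le\Delta/2$. The method runs $J$ epochs of $K$ steps, with the parameters
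\begin{gather*}
\eta=\frac1{2L},\qquad \alpha=\frac1{2\sqrt\kappa},\qquad r=\frac\alpha4,\qquad \omega_k=(1+r)^k,\qquad \rho=2^{-7},\\
\mh=\min\Big\{m,\frac{\kappa\Delta}{\varepsilon}\Big\},\quad K=\max\{2,\lfloor\log_2\mh\rfloor\},\quad \Omega=\omega_K,\quad a=\frac r{\Omega-1},\quad h=\frac1{a+r}.
\end{gather*}
Let $J$ be the least integer with $\Delta\Omega^{-J/2}\le\varepsilon/12$.
The target accuracies and batch sizes are
\begin{equation}\label{eq:batch}
\Delta_j=\Delta\Omega^{-j/2}+\frac\varepsilon{12},\qquad
b=\Big\lceil\frac{64h}{a\mh}\Big\rceil,\qquad
B_j=b+\Big\lceil\frac{288\,rh\,(\sigma^2+6A\Delta_j)}{\mu\mh\,\Delta_{j+1}}\Big\rceil .
\end{equation}
We have $r\le1/8$, $1/a=\sum_{l=0}^{K-1}\omega_l$ and $h=\sum_{l=1}^K\omega_l^{-1}$. Therefore
\begin{equation}\label{eq:facts}
a\le\frac12,\quad a\Omega=a+r,\quad rh=1-\frac1\Omega,\quad \frac43\le h\le K,\quad \frac ha\le K^2\Big(\frac98\Big)^K\le2^{K+1}\le8\mh .
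\end{equation}
In particular $b\le512$.

\begin{algorithm}[tb]
\caption{Two-Point Snap-Shot Gradient Tracking (\algname)}
\label{alg:main}
\small
\begin{algorithmic}
\STATE \textbf{Initialization:} $\xb_0=\zb_0=\ub_{-1}=\one x_0$ and $\bs_0=\gb_{-1}=0$.
\FOR{$k=0,\dots,JK-1$}
\STATE Set $\ub_k=a\sum_{l=0}^{K-1}\omega_l\,\zb_{k-K+l}$ if $k$ is a positive multiple of $K$, and $\ub_k=\ub_{k-1}$ otherwise.
\STATE Set $\wb_k=(1-\alpha-a)\zb_k+\alpha\xb_k+a\ub_k$ and $\yb_k=(1-\alpha)\xb_k+\alpha\wb_k$.
\IF{$k=jK$ for an integer $j$ (snap-shot step)}
\STATE With fresh samples, set $\gb_k=\frac1{B_j}\sum_{l=1}^{B_j}\nabla F(\yb_k,\xi_{k,l})$. Set $\rho_k=\rho/\sqrt{\mh}$.
\ELSE
\STATE With fresh samples, set $\gb_k=\gb_{k-1}+\frac1b\sum_{l=1}^{b}\big(\nabla F(\yb_k,\xi_{k,l})-\nabla F(\yb_{k-1},\xi_{k,l})\big)$. Set $\rho_k=\rho$.
\ENDIF
\STATE Set $\vb_k=\bs_k+\gb_k-\gb_{k-1}$. With $M_k=\mathrm{Mix}(\rho_k)$, update
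\[
\xb_{k+1}=M_k(\yb_k-\eta\vb_k),\qquad \bs_{k+1}=M_k\vb_k,\qquad \zb_{k+1}=\xb_k+(\xb_{k+1}-\xb_k)/\alpha .
\]
\ENDFOR
\STATE \textbf{Output:} agent $i$ returns $\xb_{JK}^{(i)}$.
\end{algorithmic}
\end{algorithm}

The method is given in Algorithm~\ref{alg:main}.
As in \dsgt, each message consists of two vectors.
Each agent stores a constant number of vectors, since $\ub_k$ can be kept as a running sum.

The design rests on three observations.
First, the full gradient noise enters the tracker only at snap-shot steps, so only these steps need accurate averaging.
This takes $\cO(\tau K)$ rounds once every $K$ steps.
Second, all other steps add only same-sample differences.
These are as small as gradient differences in the noiseless problem, so a constant contraction suffices for them.
Third, the snap-shot error persists for a whole epoch, and momentum would amplify it.
The anchor $\ub_k$ prevents this.
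It is fixed before the samples of the epoch are drawn, so it is uncorrelated with their error, and pulling towards it creates the negative term that absorbs the error.

By Lemma~\ref{lem:mix} and induction, $\bar v_k=\bar g_k$. Hence
\begin{equation}\label{eq:avg}
\bar x_{k+1}=\bar y_k-\eta\bar g_k,\qquad \bar z_{k+1}=\bar w_k-\frac\eta\alpha\bar g_k .
\end{equation}

\subsection{Convergence Analysis}

Assumptions~\ref{ass:f}--\ref{ass:mix} and \eqref{eq:Delta} are in force throughout this subsection.
Let $\eb_k=\gb_k-\nabla F(\yb_k)$, and define the affine lower model
\[
\phi_k(x)=\frac1m\sum_{i=1}^m\Big(f_i(\yb_k^{(i)})+\big\langle\nabla f_i(\yb_k^{(i)}),x-\yb_k^{(i)}\big\rangle\Big)\le f(x).
\]
We follow the nonnegative sequences
\begin{gather*}
V_k=\EE f(\bar x_k)-f^*,\qquad D_k=\EE[f(\bar x_k)-\phi_k(\bar x_k)],\qquad G_k=\EE\norm{\bar g_k}^2,\\
X_k=\EE|\bPi\xb_k|^2,\qquad Y_k=\EE|\bPi\yb_k|^2,\qquad P_k=\EE|\eb_k|^2/\mh,\\
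I_k=4LD_k+\tfrac12G_{k-1}+2L^2Y_{k-1}.
\end{gather*}
Terms with a negative index are zero.
For a horizon $1\le n\le JK$, write $\cS[V]=\sum_{k=0}^{n-1}\omega_{k+1}V_k$, and likewise for the other sequences.
The first lemma describes the gradient estimator.

\begin{lemma}\label{lem:est}
For $k\ge1$ and a fresh sample $\xi$,
\begin{equation}\label{eq:inc}
\EE|\nabla F(\yb_k,\xi)-\nabla F(\yb_{k-1},\xi)|^2\le I_k .
\end{equation}
For $jK\le k<(j+1)K$,
\begin{gather}
\EE\dotprod{\bar e_k,\bar u_k-x^*}=0,\qquad \EE\norm{\bar e_k}^2\le P_k,\label{eq:orth}\\
\mh P_k\le\frac{2(\sigma^2+AV_{jK})}{B_j}+\frac1b\sum_{l=jK}^kI_l .\label{eq:P}
\end{gather}
\end{lemma}

The next lemma is the main step.
The error $\bar e_k$ is correlated across an epoch, yet it is charged only the factor $h\le K$.
In addition, the increments $I_k$ appear on the left-hand side.

\begin{lemma}\label{lem:descent}
For every horizon $n$,
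\[
\omega_nV_n+\frac1{16L}\cS[I]\le3\Delta+\frac hL\cS[P]+L\,\cS[Y].
\]
\end{lemma}

The consensus errors are controlled by the same two sequences.

\begin{lemma}\label{lem:cons}
For every horizon $n$,
\[
L\,\cS[Y]+\frac L2\omega_nX_n\le\Delta+\frac1{32L}\cS[I]+\frac1L\cS[P].
\]
\end{lemma}

Together, the three lemmas give our main result.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:f}--\ref{ass:mix} and \eqref{eq:Delta} hold, and let $0<\varepsilon\le\Delta/2$.
Then Algorithm~\ref{alg:main} is an $\varepsilon$-accurate two-point algorithm with
\[
T_c=\cO\left(\tau\sqrt\kappa\log\frac\Delta\varepsilon\right),\qquad
T_g=\cO\left(\frac{\sigma^2}{m\mu\varepsilon}+\Big(\sqrt\kappa+\frac A{m\mu}\Big)\log\frac\Delta\varepsilon\right).
\]
\end{theorem}

\begin{proof}
\emph{Accuracy.}
Put $\mathcal E_n=V_n+\frac L2X_n$.
Smoothness around $\bar x_n$ gives $\frac1m\sum_i\EE f(\xb_n^{(i)})-f^*\le\mathcal E_n$.
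Take $n=J'K$ with $1\le J'\le J$.
Lemmas~\ref{lem:descent} and~\ref{lem:cons} give
\begin{equation}\label{eq:comb}
\omega_n\mathcal E_n+\frac1{32L}\cS[I]\le4\Delta+\frac{2h}L\cS[P].
\end{equation}
The sum of $K$ consecutive weights starting at $\omega_{l+1}$ is $\omega_{l+1}/a$. So \eqref{eq:P} implies
\[
\cS[P]\le\frac{\cS[I]}{a\mh b}+\frac{2(1+r)}{a\mh}\sum_{j<J'}\Omega^j\,\frac{\sigma^2+AV_{jK}}{B_j}.
\]
By the choice of $b$, the first term is absorbed by the left-hand side of \eqref{eq:comb}.
Since $r^2=\mu/(64L)$, we have $1/(La)=64r(\Omega-1)/\mu$. Using $1+r\le9/8$, we obtain
\begin{equation}\label{eq:rec}
\Omega^{J'}\mathcal E_{J'K}\le4\Delta+\frac{288\,rh}{\mu\mh}\sum_{j<J'}(\Omega^{j+1}-\Omega^j)\frac{\sigma^2+AV_{jK}}{B_j}.
\end{equation}
We claim that $\mathcal E_{jK}\le6\Delta_j$ for all $j\le J$.
This holds for $j=0$.
If it holds for all $j<J'$, then \eqref{eq:batch} and \eqref{eq:rec} give
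\[
\Omega^{J'}\mathcal E_{J'K}\le4\Delta+\sum_{j<J'}(\Omega^{j+1}-\Omega^j)\Delta_{j+1}
\le4\Delta+2\Delta\Omega^{J'/2}+\frac{\varepsilon}{12}\Omega^{J'}\le6\,\Omega^{J'}\Delta_{J'}.
\]
Here we used $(\Omega^{j+1}-\Omega^j)\Omega^{-(j+1)/2}\le2(\Omega^{(j+1)/2}-\Omega^{j/2})$.
The claim follows, and $\mathcal E_{JK}\le6\Delta_J\le\varepsilon$.

\emph{Communication rounds.}
Since $K\le2+\log_2\kappa+\log_2(\Delta/\varepsilon)$, the number of steps is
\begin{equation}\label{eq:steps}
JK\le K+\frac{2\log(12\Delta/\varepsilon)}{\log(1+r)}=\cO\Big(\sqrt\kappa\log\frac\Delta\varepsilon\Big).
\end{equation}
By Lemma~\ref{lem:mix}, a snap-shot step takes $\cO(\tau K)$ rounds and any other step takes $\cO(\tau)$.
Thus $T_c=\cO(\tau JK)$.

\emph{Gradient rounds.}
We have $T_g\le2bJK+\sum_{j<J}B_j$ and $\Delta_j\le\Omega^{1/2}\Delta_{j+1}$. Hence
\begin{equation}\label{eq:Tg}
T_g=\cO\Big(JK+\frac{\sigma^2}{\mu\mh}\sum_{j=1}^J\frac{rh}{\Delta_j}+J\,\frac{A\,rh\,\Omega^{1/2}}{\mu\mh}\Big).
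\end{equation}
Minimality of $J$ gives $\Delta_j\ge\frac\varepsilon{12}\Omega^{(J-1-j)/2}$ for $j<J$, and $\Delta_J\ge\frac\varepsilon{12}$.
Since $rh=1-\Omega^{-1}$, the sum in \eqref{eq:Tg} is at most $36/\varepsilon$.

Now consider the last term of \eqref{eq:Tg}.
If $\Omega\le2$, it is $\cO(\frac A{\mu\mh}\,rJK)=\cO(\frac A{\mu\mh}\log\frac\Delta\varepsilon)$ by \eqref{eq:steps}.
If $\Omega>2$, we use $A/\mu\le r^{-2}$ and $\Omega^{1/2}\le2(\Omega-1)=2r/a$.
The term is then at most $2Jh/(a\mh)\le16J$.

Finally, $1/\mh\le1/m+\varepsilon/(\kappa\Delta)$.
Together with $\sigma^2\le4L\Delta$ and $A\le4L$, this gives
$\frac{\sigma^2}{\mh\mu\varepsilon}\le\frac{\sigma^2}{m\mu\varepsilon}+4$ and $\frac A{\mh\mu}\le\frac A{m\mu}+4$.
The bound on $T_g$ follows.
\end{proof}

\begin{corollary}\label{cor:iter}
Let Assumptions~\ref{ass:f} and~\ref{ass:mix} hold.
\begin{itemize}
\item If the variance is at most $\sigma^2$ everywhere, \eqref{eq:Delta} holds and $\varepsilon\le\Delta/2$, then the iteration complexity of \algname\ is
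\[
\cO\Big(\frac{\sigma^2}{m\mu\varepsilon}+\tau\sqrt\kappa\log\frac\Delta\varepsilon\Big).
\]
\item If the losses are nonnegative, the variance at $x^*$ is $\sigma_*^2$ and $\varepsilon\le f(x_0)/2$, then it is
\[
\cO\Big(\frac{\sigma_*^2}{m\mu\varepsilon}+\Big(\frac\kappa m+\tau\sqrt\kappa\Big)\log\frac{f(x_0)}\varepsilon\Big).
\]
\end{itemize}
\end{corollary}

\begin{proof}
The first bound is the case $A=0$.
For the second, take $(\sigma^2,A)=(2\sigma_*^2,4L)$.
A nonnegative $L$-smooth function $\psi$ satisfies $\norm{\nabla\psi}^2\le2L\psi$, so \eqref{eq:Delta} holds with $\Delta=f(x_0)$.
\end{proof}

\begin{remark}
Compared with \eqref{eq:yc}, the term that couples noise and topology has disappeared.
Neither negative eigenvalues of $W$ nor strong convexity of the individual $f_i$ play any role.
Unlike the methods of \cite{yechang}, \algname\ gossips several times between updates.
All of these rounds are counted above.
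\end{remark}

\section{Optimality and the Need for Two Points}\label{sec:lower}

We now show that Theorem~\ref{thm:upper} is tight, and that one-point algorithms cannot match it.
Both results use one construction.
Symbols introduced in this section are unrelated to those of Algorithm~\ref{alg:main}.
The lemmas are proved in Appendix~\ref{app:lower}.

\subsection{Description of the Hard Instances}

The hard graph is an expander whose edges are replaced by paths.

\begin{lemma}\label{lem:graph}
There is $c_1\in(0,1/48]$ with the following property.
For all integers $\ell\ge8$ and $m\ge6\ell$, some graph on $m$ vertices of maximum degree three satisfies:
\begin{enumerate}
\item it supports a positive semi-definite mixing matrix $W_\ell$ with $\lambda_2(W_\ell)\le1-c_1/\ell^2$;
\item $\sum_ie^{-2\dist(i,v)/\ell}\le12\ell$ for every vertex $v$;
\item it has two vertex sets, each of size at least $m/24$, at distance at least $\ell/8$.
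\end{enumerate}
\end{lemma}

Let $\theta$ be below a small constant and let $m\ge\theta^{-1/2}$.
The \emph{static hard network} is $W_\ell$ with $\ell=\lfloor\sqrt{c_1/\theta}\rfloor$.
The \emph{random hard network} has $\ell=8$.
It uses $W_8$ with probability $\pi=128\theta/c_1$ and the identity otherwise.
Its mean-square contraction factor is at most $1-\pi c_1/64\le(1-\theta)^2$.
Thus both networks satisfy Assumption~\ref{ass:mix}.
A communication round that uses $W_\ell$ is called \emph{active}.

We next define the functions.
Let $\kappa\ge2$ and $\varepsilon/c_0\le\Delta'\le\Delta$, where $c_0$ is a small constant.
Put $\nu=5\mu/4$ and $\Lambda=L/384$, and let $q\in(0,1)$ solve $\Lambda(1-q)^2=2\nu q$.
Then $\log(1/q)=2\operatorname{arcsinh}\sqrt{240/\kappa}$, so $\log(1/q)$ and $1-q$ are both $\Theta(\kappa^{-1/2})$.
Let $k$ be the largest integer with $\Delta'q^{2k}\ge200\varepsilon$, and let $n=2k$.
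For small $c_0$,
\begin{equation}\label{eq:k}
k=\Theta\big(\sqrt\kappa\log(\Delta'/\varepsilon)\big),\qquad k\ge2,\qquad q^{2k}\le1/2 .
\end{equation}
For $0\le j\le n$, define
\[
y_j^*=q^j\sqrt{\frac{(1-q)\Delta'}\nu},\qquad \beta_j=\nu\sum_{l=j}^ny_l^*,\qquad \delta=\frac{\mu y_n^*}{2L},\qquad R=\frac{1680\,n\beta_0}\mu .
\]
The $j$-th \emph{link} $\varphi_j:\RR\to\RR$ is given by $\varphi_j(0)=0$ and $\varphi_j'(s)=\min\{\Lambda(s-2\delta)_+,\beta_j\}$.
Let $\chi(x)=x$ for $\norm x\le R$, and $\chi(x)=(2R-R^2/\norm x)\,x/\norm x$ otherwise.
Take orthonormal $u_0,\dots,u_n\in\RR^d$ and write $y_j(x)=\dotprod{u_j,\chi(x)}$.
Take two sets of agents $S_0,S_1$, each of size at least $m/24$.
The agents in $S_{j\bmod2}$ \emph{own} link $j$.
Put $w_{ij}=m/\#S_{j\bmod2}$ if $i$ owns link $j$, and $w_{ij}=0$ otherwise.
With $x_0=0$, the local functions are
\begin{equation}\label{eq:hard}
f_i(x)=\frac\nu2\norm x^2-\beta_0y_0(x)+\sum_{j=1}^nw_{ij}\,\varphi_j\big(y_{j-1}(x)-y_j(x)\big).
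\end{equation}

\begin{lemma}\label{lem:func}
Each $f_i$ in \eqref{eq:hard} is $\mu$-strongly convex and $L$-smooth.
Moreover, $f(0)-f^*\le\Delta'$ and $\norm{\nabla f_i(0)}^2=\beta_0^2\le L\Delta'$.
If $|y_j(x)|\le\delta$ for all $k\le j\le n$, then $f(x)-f^*\ge5\varepsilon$.
\end{lemma}

\subsection{Complexity Analysis}

We compare an arbitrary algorithm with a \emph{level process} with parameter $p\in(0,1]$.
Initially $\lev(i)=0$ for every agent.
In a gradient round each agent tosses an independent coin with success probability $p$.
If the coin succeeds and agent $i$ owns link $\lev(i)+1$, its level rises by one.
In a communication round each agent takes the largest level among itself and its neighbors.

\begin{lemma}\label{lem:level}
Consider an algorithm with budgets $T_g,T_c$ on either hard network, in dimension
\begin{equation}\label{eq:d}
d=n+\big\lceil8(R/\delta)^2\log\big(8n\,4^{T_c}(T_g+1)\big)\big\rceil .
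\end{equation}
Suppose that it is $\varepsilon$-accurate on \eqref{eq:hard} for every choice of $u_0,\dots,u_n$, in one of these settings:
\begin{enumerate}
\item[(a)] the gradients are exact, and $p=1$;
\item[(b)] the algorithm is one-point, $f_i(x,\xi)=f_i(x)+\dotprod{\xi,x}$ with $\xi\sim\cN(0,\frac{\sigma^2}dI)$, and $p=68\beta_0d/\sigma\le1$.
\end{enumerate}
Then there is a realization of the network with $T'\le C\ell T_c/\tau$ active rounds for which the final levels satisfy $\frac1m\sum_i\PP(\lev(i)\ge k)\ge\frac14$.
\end{lemma}

The terms in the next theorem are known in closely related models \cite{scaman,kggr,ws21}.
We prove it so that the upper and lower bounds refer to the same problems and algorithms.

\begin{theorem}\label{thm:lower}
There are $c,c_0>0$ such that the following holds.
Let $\kappa\ge2$, $\theta\le c_0$, $m\ge\theta^{-1/2}$, $\varepsilon\le c_0\Delta$, $\sigma^2\le4L\Delta$ and $0\le A\le4L$, and fix either hard network.
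Suppose that in every dimension some algorithm with budgets $T_g,T_c$ is $\varepsilon$-accurate on all instances satisfying Assumptions~\ref{ass:f}--\ref{ass:noise} and \eqref{eq:Delta}. Then
\[
T_c\ge c\,\tau\sqrt\kappa\log\frac\Delta\varepsilon,\qquad
T_g\ge c\left(\frac{\sigma^2}{m\mu\varepsilon}+\Big(\sqrt\kappa+\frac A{m\mu}\Big)\log\frac\Delta\varepsilon\right),
\]
however often each sample is evaluated.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:level}(a) with $\Delta'=\Delta$ and the two sets of Lemma~\ref{lem:graph}.
Some agent reaches level $k$.
A gradient round raises the largest level by at most one, so $T_g\ge k$.
Level $j$ is created only in $S_{j\bmod2}$, and it must travel to the other set before level $j+1$ can be created.
So $T'\ge(k-1)\ell/8$.
By \eqref{eq:k}, this proves the two terms that contain $\sqrt\kappa$.

For the remaining terms, take $d=1$, $x_0=0$ and a uniformly random sign $s$.
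At most $mT_g$ samples are drawn.

First let $f_i(x,\xi)=\frac\mu2(x-sz)^2+\xi x$, with $z^2=16\varepsilon/\mu$ and $\xi\sim\cN(0,\sigma^2)$.
All gradients of one sample are determined by $\xi-\mu sz$.
The Kullback--Leibler divergence between the observations under the two signs is thus at most $32mT_g\mu\varepsilon/\sigma^2$.
If this is at most $1/2$, Pinsker's inequality shows that each output fails to have the sign of $sz$ with probability at least $1/4$.
Such an output has error at least $8\varepsilon$.
Hence $T_g\ge\sigma^2/(64m\mu\varepsilon)$.

The term with $A$ is dominated by the term with $\sqrt\kappa$ unless $A\ge8\mu$.
In that case let $f_i(x,\xi)=\frac{A\xi}8(x-sz)^2$, where $z^2=2\Delta/\mu$ and $\xi$ is Bernoulli with mean $4\mu/A\le1/2$.
This instance satisfies the assumptions.
With probability at least $\exp(-8\mu mT_g/A)$ all samples are zero.
The outputs are then independent of $s$, and their expected error is at least $\Delta$.
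Hence $T_g\ge\frac A{8m\mu}\log\frac\Delta\varepsilon$.
\end{proof}

The last theorem shows that a second evaluation is needed, even for very regular losses.

\begin{theorem}\label{thm:sep}
There are $c,c_0>0$ such that the following holds.
Let $\kappa\ge2$, $\theta\le c_0$, $m\ge\theta^{-1/2}$, $\sigma^2=L\Delta$ and $\Delta/\varepsilon\ge(\kappa/\theta)^{50}$, and fix either hard network.
Consider the instances
\[
f_i(x,\xi)=f(x)+\dotprod{\xi,x},\qquad \xi\sim\cN(0,\tfrac{\sigma^2}dI),
\]
where $f$ is $L$-smooth, $\mu$-strongly convex and satisfies \eqref{eq:Delta}.
Suppose that in every dimension some one-point algorithm with budgets $T_g,T_c$ is $\varepsilon$-accurate on all of them. Then
\[
T_g>\Big(\frac\Delta\varepsilon\Big)^{1/25}\qquad\text{or}\qquad T_c\ge c\,\tau\sqrt\kappa\log^2\frac\Delta\varepsilon .
\]
In both cases, $T_g+T_c\ge c\,\tau\sqrt\kappa\log^2(\Delta/\varepsilon)$.
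\end{theorem}

\begin{proof}
Put $t=(\Delta/\varepsilon)^{1/25}\ge(\kappa/\theta)^2$, which is large when $c_0$ is small.
Since $\tau\sqrt\kappa\le\sqrt t$, we have $t\ge c\,\tau\sqrt\kappa\log^2(\Delta/\varepsilon)$.
So it suffices to prove the bound on $T_c$ when $T_g,T_c\le t$.

Use \eqref{eq:hard} with $\Delta'=t\varepsilon$ and $S_0=S_1=\{1,\dots,m\}$, so that all $f_i$ coincide.
Since $q^{-n}\le t$ and $\kappa\le\sqrt t$, we have
$R/\delta=\cO(n\kappa^{3/2}q^{-n})=\cO(t^3)$.
Then \eqref{eq:d} gives $d=\cO(t^7)$.
Also $\beta_0/\sigma\le\sqrt{\Delta'/\Delta}=t^{-12}$.
Thus Lemma~\ref{lem:level}(b) applies with $p=\cO(t^{-5})$.

Fix the realization given by that lemma, and define
\[
\Psi_i=\max_v\ t^{\lev(v)}e^{-2\dist(i,v)/\ell}\ \ge\ t^{\lev(i)} .
\]
Initially $\Psi_i=1$.
An active round moves a level by at most one edge, so it multiplies $\Psi_i$ by at most $e^{2/\ell}$.
A gradient round increases $\Psi_i$ by at most the sum of $t^{\lev(v)+1}e^{-2\dist(i,v)/\ell}$ over the agents $v$ whose coins succeed.
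By part 2 of Lemma~\ref{lem:graph}, it therefore multiplies $\EE\sum_i\Psi_i$ by at most $1+12\ell pt$.
At the end,
\[
\frac{t^k}4\le\frac1m\sum_i\EE\Psi_i\le\exp\Big(12\ell\,p\,t\,T_g+\frac{2T'}\ell\Big).
\]
Since $\ell\le t$, the first term in the exponent is $\cO(t^{-2})$.
Hence $T'/\ell\ge\frac14k\log t$ for large $t$.
By \eqref{eq:k} and $T'\le C\ell T_c/\tau$, we get $T_c\ge c\,\tau\sqrt\kappa\log^2t$, as required.
\end{proof}

\begin{remark}
The instances of Theorem~\ref{thm:sep} satisfy Assumptions~\ref{ass:f} and~\ref{ass:noise} with $A=0$.
When $m\ge\kappa\Delta/\varepsilon$, \algname\ solves them in $\cO(\tau\sqrt\kappa\log\frac\Delta\varepsilon)$ iterations, while every one-point method is slower by a factor of order $\log\frac\Delta\varepsilon$.
This does not conflict with one-point bounds whose hidden factors include $\log m$.
It shows that the logarithmic factors in such bounds cannot all be removed.
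\end{remark}

\section{Conclusion}

For smooth convex losses with a strongly convex average, and in the parameter range of Theorem~\ref{thm:lower}, the optimal iteration complexity of decentralized stochastic optimization with reusable samples is
\[
\Theta\left(\frac{\sigma^2}{m\mu\varepsilon}+\Big(\frac A{m\mu}+\tau\sqrt\kappa\Big)\log\frac\Delta\varepsilon\right)
\]
on worst-case static and random networks.
A snap-shot tracker attains it with two evaluations per sample, and no one-point algorithm attains it throughout this range.
Our method needs the problem parameters, and we have not optimized its constants.
We do not treat nonconvex sample losses or the case $\mu=0$.

\appendix

\section{Useful Lemmas}

The first lemma is the usual inequality for smooth convex functions, averaged over $\xi$.

\begin{lemma}\label{lem:coco}
Under Assumption~\ref{ass:f}, for all $x,y\in\RR^d$,
\[
\EE\norm{\nabla f_i(x,\xi)-\nabla f_i(y,\xi)}^2\le2L\big(f_i(x)-f_i(y)-\dotprod{\nabla f_i(y),x-y}\big).
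\]
\end{lemma}

\begin{lemma}[\cite{ball}, Lemma 2.2]\label{lem:cap}
If $u$ is uniform on the unit sphere of an $N$-dimensional subspace and $v\ne0$ is fixed, then
$\PP(|\dotprod{u,v}|>\delta)\le2\exp(-N\delta^2/(2\norm v^2))$.
\end{lemma}

\begin{lemma}\label{lem:exp}
There is $g>0$ such that, for every even $N\ge4$, some $3$-regular graph on $N$ vertices has a Laplacian whose second smallest eigenvalue is at least $g$.
\end{lemma}

For large $N$, a random $3$-regular graph has this property \cite{friedman}.
For the finitely many remaining $N$, any connected $3$-regular graph will do.

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Let $N=\lceil\tau\log_2(2/\varrho)\rceil$.
On a random network, multiply $N$ fresh mixing matrices and use $(1-\theta)^N\le\varrho$.
On a static network, let $\mathcal T_N$ be the Chebyshev polynomial of degree $N$, and take
\[
M=\mathcal T_N\Big(\frac{I+W}{2-\theta}\Big)\Big/\mathcal T_N\Big(\frac2{2-\theta}\Big).
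\]
The three-term recurrence applies $M$ in $N$ rounds.
On $\one^\perp$ the numerator has norm at most one.
The denominator is at least $\frac12(1+\sqrt\theta)^N\ge\frac122^{N\sqrt\theta}\ge1/\varrho$.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

We use two properties of the weighted sums.
First, delaying a nonnegative sequence by one step multiplies $\cS$ by at most $1+r\le2$.
Second, for every nonnegative convex function $\psi$,
\begin{equation}\label{eq:anchor}
a\,\cS[\EE\psi(\ub)]\le(a+r)\,\cS[\EE\psi(\zb)]+(1+r)\psi(\zb_0).
\end{equation}
To see this, note that the epoch starting at $k_0$ contributes at most $\omega_{k_0+1}\EE\psi(\ub_{k_0})$ to the left-hand side.
For $k_0=0$ this is the last term of \eqref{eq:anchor}.
For $k_0\ge K$, Jensen's inequality and $a\Omega=a+r$ give
\[
\omega_{k_0+1}\psi(\ub_{k_0})\le a\sum_{l=0}^{K-1}\omega_{k_0+1+l}\,\psi(\zb_{k_0-K+l})=(a+r)\sum_{k=k_0-K}^{k_0-1}\omega_{k+1}\psi(\zb_k).
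\]

\subsection{Proof of Lemma~\ref{lem:est}}

For a fresh sample $\xi$, Lemma~\ref{lem:coco} gives
\begin{equation}\label{eq:half}
\EE|\nabla F(\yb_k,\xi)-\nabla F(\one\bar x_k,\xi)|^2\le2LD_k .
\end{equation}
By smoothness and \eqref{eq:avg},
\[
\EE|\nabla F(\one\bar x_k,\xi)-\nabla F(\yb_{k-1},\xi)|^2\le L^2(\eta^2G_{k-1}+Y_{k-1}).
\]
Twice the sum of these two bounds is $I_k$, which proves \eqref{eq:inc}.

Let $\cF_l$ be the history before the samples of step $l$ are drawn.
Write $\eb_k=\sum_{l=jK}^k\zeta_l$, where $\zeta_{jK}=\eb_{jK}$ and $\zeta_l=\eb_l-\eb_{l-1}$ for $l>jK$.
Given $\cF_l$, the rows of $\zeta_l$ are independent and have mean zero.
Hence $\EE[\eb_k\mid\cF_{jK}]=0$ and
\[
m\,\EE\norm{\bar e_k}^2=\EE|\eb_k|^2=\sum_{l=jK}^k\EE|\zeta_l|^2 .
\]
Since $\ub_k$ is $\cF_{jK}$-measurable and $\mh\le m$, this proves \eqref{eq:orth}.

For $l>jK$, \eqref{eq:inc} gives $\EE|\zeta_l|^2\le I_l/b$.
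For $l=jK$, compare the stochastic gradient at $\yb_l$ with the one at $\one\bar x_l$.
Assumption~\ref{ass:noise} and \eqref{eq:half} give
\[
\EE|\zeta_l|^2\le\frac{2(\sigma^2+AV_l)+4LD_l}{B_j}\le\frac{2(\sigma^2+AV_l)}{B_j}+\frac{I_l}b .
\]
Summing over $l$ proves \eqref{eq:P}. \qed

\subsection{Proof of Lemma~\ref{lem:descent}}

Write $N(x)=\frac\mu4\norm{x-x^*}^2$, $Z_k=\EE N(\bar z_k)$ and $U_k=\EE N(\bar u_k)$.
Strong convexity gives $N(x)\le\frac12(f(x)-f^*)$.
The gradient of $\phi_k$ is $\bar g_k-\bar e_k$.
By smoothness of the $f_i$, \eqref{eq:avg} and $\mu\eta=2\alpha^2$,
\begin{align*}
f(\bar x_{k+1})&\le\phi_k(\bar y_k)-\eta\dotprod{\bar g_k-\bar e_k,\bar g_k}+\frac{L\eta^2}2\norm{\bar g_k}^2+\frac L2|\bPi\yb_k|^2,\\
N(\bar z_{k+1})&=N(\bar w_k)-\alpha\dotprod{\bar g_k,\bar w_k-x^*}+\frac\eta2\norm{\bar g_k}^2 .
\end{align*}
Since $\phi_k$ is affine and $\bar y_k=(1-\alpha)\bar x_k+\alpha\bar w_k$,
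\[
\phi_k(\bar y_k)-\alpha\dotprod{\bar g_k-\bar e_k,\bar w_k-x^*}=(1-\alpha)\phi_k(\bar x_k)+\alpha\phi_k(x^*).
\]
Add the first two displays and take expectations.
Using $\phi_k(x^*)\le f^*$, $\alpha\le\frac12$, $L\eta=\frac12$ and
$\dotprod{\bar e_k,\bar g_k}\le\frac18\norm{\bar g_k}^2+2\norm{\bar e_k}^2$, we get
\begin{equation}\label{eq:one}
\begin{aligned}
V_{k+1}+Z_{k+1}\le{}&(1-\alpha)V_k+\EE N(\bar w_k)-\alpha\,\EE\dotprod{\bar e_k,\bar w_k-x^*}\\
&-\frac{D_k}2-\frac{G_k}{16L}+\frac{P_k}L+\frac L2Y_k .
\end{aligned}
\end{equation}

By \eqref{eq:orth}, we may replace $x^*$ by $\bar u_k$ in the expected inner product.
Put $H_k=\frac\mu4\EE\norm{\bar w_k-\bar u_k}^2$.
Since $h(a+r)=1$ and $\alpha^2/\mu=1/(4L)$, Young's inequality gives
\begin{align*}
-\alpha\,\EE\dotprod{\bar e_k,\bar w_k-x^*}
&=-a\,\EE\dotprod{\alpha h\bar e_k,\bar w_k-\bar u_k}-r\,\EE\dotprod{\alpha h\bar e_k,\bar w_k-x^*}\\
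&\le aH_k+r\,\EE N(\bar w_k)+\frac h{4L}P_k .
\end{align*}
A convex combination $w=\sum_l\lambda_lp_l$ satisfies
$\norm{w-x^*}^2+\sum_l\lambda_l\norm{p_l-w}^2=\sum_l\lambda_l\norm{p_l-x^*}^2$.
Applied to $\bar w_k$, this gives
\[
\EE N(\bar w_k)+aH_k\le(1-\alpha-a)Z_k+\frac\alpha2V_k+aU_k .
\]
Insert the last two bounds into \eqref{eq:one}.
Since $h\ge4/3$ and $1-\alpha+(1+r)\alpha/2\le1-r\le(1+r)^{-1}$, we obtain
\[
V_{k+1}+Z_{k+1}\le\frac{V_k}{1+r}+(1+r)\big((1-\alpha-a)Z_k+aU_k\big)-\frac{D_k}2-\frac{G_k}{16L}+\frac hLP_k+\frac L2Y_k .
\]

Multiply by $\omega_{k+1}$, sum over $k<n$, and apply \eqref{eq:anchor} to $\psi(\zb)=N(\bar z)$.
The coefficient of $\cS[Z]$ becomes $(1+r)(1-3r)\le(1+r)^{-1}$, so the terms $V_k$ and $Z_k$ telescope.
The initial terms add up to $V_0+Z_0+(1+r)^2Z_0\le3\Delta$. Hence
\[
\omega_nV_n+\frac12\cS[D]+\frac1{16L}\cS[G]\le3\Delta+\frac hL\cS[P]+\frac L2\cS[Y].
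\]
The lemma follows because $\cS[I]\le4L\,\cS[D]+\cS[G]+4L^2\cS[Y]$. \qed

\subsection{Proof of Lemma~\ref{lem:cons}}

We have $\bPi\zb_0=0$ and $\alpha\zb_k=\xb_k-(1-\alpha)\xb_{k-1}$ for $k\ge1$.
Hence $\alpha^2\cS[\EE|\bPi\zb|^2]\le6\,\cS[X]$.
Convexity and \eqref{eq:anchor} with $\psi(\zb)=|\bPi\zb|^2$ give
$\cS[\EE|\bPi\wb|^2]\le\cS[\EE|\bPi\zb|^2]+\cS[X]$. Therefore
\begin{equation}\label{eq:YX}
\cS[Y]\le2\,\cS[X]+2\alpha^2\cS[\EE|\bPi\wb|^2]\le16\,\cS[X].
\end{equation}

Put $R_k=\rho_k^2\,\EE|\bPi\vb_k|^2$. By Lemma~\ref{lem:mix},
\begin{equation}\label{eq:X}
\EE|\bPi\bs_{k+1}|^2\le R_k,\qquad X_{k+1}\le2\rho^2Y_k+\frac{R_k}{2L^2}.
\end{equation}
Thus $\cS[X]\le4\rho^2\cS[Y]+\cS[R]/L^2$.
With \eqref{eq:YX}, this gives $\cS[Y]\le32\,\cS[R]/L^2$.
Using \eqref{eq:X} again at $k=n-1$, we get
$\frac L2\omega_nX_n\le L\rho^2\cS[Y]+\frac1{4L}\cS[R]\le\frac1L\cS[R]$. Hence
\begin{equation}\label{eq:33}
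L\,\cS[Y]+\frac L2\omega_nX_n\le\frac{33}L\cS[R].
\end{equation}

It remains to bound $\cS[R]$.
At a step that is not a snap-shot step, \eqref{eq:inc} gives $\EE|\gb_k-\gb_{k-1}|^2\le I_k$.
At a snap-shot step $k\ge1$,
\[
\gb_k-\gb_{k-1}=\nabla F(\yb_k)-\nabla F(\yb_{k-1})+\eb_k-\eb_{k-1},
\]
so $\EE|\gb_k-\gb_{k-1}|^2\le3(I_k+\mh P_k+\mh P_{k-1})$.
At such a step $\rho_k^2=\rho^2/\mh$, which cancels the factor $\mh$.
In both cases,
\[
R_k\le2\rho^2R_{k-1}+6\rho^2(I_k+P_k+P_{k-1}).
\]
By \eqref{eq:Delta}, $R_0\le\rho^2(2L\Delta+P_0)$.
Summing with the weights gives
\[
(1-4\rho^2)\,\cS[R]\le\rho^2\big(6\,\cS[I]+18\,\cS[P]+4L\Delta\big).
\]
Substituting this into \eqref{eq:33} with $\rho^2=2^{-14}$ proves the lemma. \qed

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:graph}}

Take a graph of Lemma~\ref{lem:exp} and call its $N$ vertices \emph{branch vertices}.
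Replace each of its $3N/2$ edges by a path whose length lies between $\ell$ and $2\ell$.
The number of vertices can be any integer in $[N(3\ell-1)/2,\,N(6\ell-1)/2]$.
For $N=4,6,\dots$ these intervals overlap and cover every $m\ge6\ell$.
Also $m\le3N\ell$.

\emph{Part 1.}
For a function $\psi$ on the vertices, let $\mathcal H_e$ be the sum of its squared differences along path $e$, and let $\mathcal H=\sum_e\mathcal H_e$.
Subtract a constant so that $\psi$ sums to zero over the branch vertices.
Lemma~\ref{lem:exp} and the Cauchy--Schwarz inequality give
$\sum_{v\text{ branch}}\psi(v)^2\le2\ell\mathcal H/g$.
A vertex $i$ on path $e$ with endpoint $v$ satisfies $\psi(i)^2\le2\psi(v)^2+4\ell\mathcal H_e$. Therefore
\[
\sum_i\psi(i)^2\le12\ell\sum_{v\text{ branch}}\psi(v)^2+8\ell^2\mathcal H\le(24/g+8)\,\ell^2\mathcal H .
\]
Let $\mathcal L$ be the Laplacian of the new graph. Its norm is at most $6$.
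So $W_\ell=I-\mathcal L/6$ has the required properties, with $c_1=(144/g+48)^{-1}$.

\emph{Part 2.}
After its first step, a shortest path can fork only at branch vertices, and these are at least $\ell$ apart.
So at most $6\cdot2^{s/\ell}$ vertices lie at distance $s$ from $v$.
The sum is at most $6\sum_{s\ge0}e^{-s/\ell}\le12\ell$.

\emph{Part 3.}
Take the vertices within distance $\ell/8$ of some branch vertex, and the vertices at distance at least $\ell/4$ from all of them.
These sets have at least $N\ell/8$ and $3N\ell/8$ elements, respectively. \qed

\subsection{Proof of Lemma~\ref{lem:func}}

We first record properties of $\chi$.
For $R=1$ and $s=\norm x\ge1$, its Jacobian is $w(s)I+v(s)xx^\top$, where $w(s)=2/s-1/s^2$ and $v(s)=w'(s)/s$.
The eigenvalues are $w(s)$ and $s^{-2}$, and the Jacobian equals $I$ at $s=1$.
Its directional derivatives have norm at most $|w'|+s^2|v'|+2s|v|\le12$.
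So, for general $R$, the map $\chi$ is $1$-Lipschitz, is bounded by $2R$, and has a $(12/R)$-Lipschitz Jacobian.

As a function of $y=(y_0,\dots,y_n)$, the sum of the last two terms of \eqref{eq:hard} is convex.
It is smooth with constant $24\cdot4\Lambda=L/4$ and Lipschitz with constant $35n\beta_0$.
The curvature of $\chi$ changes its first-order Taylor remainder by at most
$35n\beta_0\cdot\frac6R\norm{x'-x}^2=\frac\mu8\norm{x'-x}^2$. Hence
\[
\frac\mu2\norm{x'-x}^2\le f_i(x')-f_i(x)-\dotprod{\nabla f_i(x),x'-x}\le\Big(\frac L8+\frac{3\mu}4\Big)\norm{x'-x}^2\le\frac L2\norm{x'-x}^2 .
\]

By the equation for $q$, we have $\Lambda(y^*_{j-1}-y_j^*)=2\nu y_j^*/(1-q)\ge2\beta_j$.
Also $2\Lambda\delta\le\beta_n\le\beta_j$.
Thus $\varphi_j'(y^*_{j-1}-y^*_j)=\beta_j$.
The point $x^*=\sum_jy_j^*u_j$ has norm at most $\beta_0/\nu<R$, and the weights $w_{ij}$ average to one over $i$.
With $\beta_{n+1}=0$, we get
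\[
\nabla f(x^*)=\sum_{j=0}^n(\nu y_j^*-\beta_j+\beta_{j+1})u_j=0,
\]
so $x^*$ is the minimizer.

Next, $f(0)=0$ and $f^*\ge-\beta_0y_0^*\ge-\Delta'$.
Moreover, $\nabla f_i(0)=-\beta_0u_0$ and
\[
\beta_0^2\le\frac{\nu\Delta'}{1-q}=\Big(\nu+\frac{\Lambda(1-q)}2\Big)\Delta'\le L\Delta' .
\]
Finally, suppose that $|y_j(x)|\le\delta$ for $j\ge k$.
Since $\delta\le y_n^*/2$ and $\chi(x^*)=x^*$, \eqref{eq:k} gives
\[
f(x)-f^*\ge\frac\mu2\norm{\chi(x)-x^*}^2\ge\frac\mu8\sum_{j=k}^{2k}(y_j^*)^2\ge\frac{\Delta'q^{2k}}{40}\ge5\varepsilon .
\]
This completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:level}}

\emph{Splitting the noise.}
The gradient of one weighted link in \eqref{eq:hard} has norm at most $\beta:=34\beta_0$.
In setting (b), for every $\gamma$ with $\norm\gamma\le\beta$, the density of $\cN(\gamma,\frac{\sigma^2}dI)$ at $\zeta$ is at least the density of $\cN(0,\frac{\sigma^2}dI)$ multiplied by
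\[
\exp\Big(-\frac{d\beta\norm\zeta}{\sigma^2}-\frac{d\beta^2}{2\sigma^2}\Big).
\]
This minorant does not depend on $\gamma$.
Its mass is at least $1-d\beta/\sigma-d\beta^2/(2\sigma^2)\ge1-p$, because $p=2d\beta/\sigma\le1$.
Hence there are a fixed probability measure $\cQ$ and a probability kernel $\cQ_\gamma$ with
\[
\cN(\gamma,\tfrac{\sigma^2}dI)=(1-p)\,\cQ+p\,\cQ_\gamma .
\]
In setting (a), let $\cQ_\gamma$ be the point mass at $\gamma$.

\emph{Two coupled runs.}
Draw $(u_0,\dots,u_n)$ uniformly among orthonormal families.
Let $f_i^{[l]}$ be \eqref{eq:hard} with the links $j>l$ removed.
It depends only on the $u_j$ with $j\le l$.
Suppose that agent $i$ has level $l$ and queries $x$, and put
$\gamma=\nabla f_i^{[l+1]}(x)-\nabla f_i^{[l]}(x)$.
Using an independent seed, draw $\zeta$ from $\cQ_\gamma$ if its coin succeeds, and from $\cQ$ otherwise.

The \emph{ideal run} answers $\nabla f_i^{[l]}(x)+\zeta$.
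The \emph{real run} uses the same coins and seeds, and adds the correction $\nabla f_i(x)-\nabla f_i^{[l+1]}(x)$.
Its answer is $\nabla f_i(x)+\zeta-\gamma$.
Given the $u_j$ and the past, this has the law of a fresh stochastic gradient.
So the real run has the law of the algorithm.
In setting (b), this is where the one-point restriction is used.

\emph{The runs agree with high probability.}
Condition on the coins, the seeds, the network and the random bits of the algorithm.
This fixes all levels.
In the ideal run, the state of an agent of level $l$ is a function of the $u_j$ with $j\le l$.
Indeed, an answer involves $u_{l+1}$ only if the coin succeeds and the agent owns link $l+1$, and then its level rises.
Communication preserves the property because levels are replaced by maxima.

Call a query or output $x$ of an agent of level $l$ \emph{good} if $|y_j(x)|\le\delta$ for all $l<j\le n$.
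Given $u_0,\dots,u_l$, each such $u_j$ is uniform on the unit sphere of a subspace of dimension at least $d-n$.
By Lemma~\ref{lem:cap} and $\norm\chi\le2R$, each point of the ideal run fails to be good with probability at most $2n\exp(-(d-n)\delta^2/(8R^2))$.

Fix an agent $i$.
At most $4^{T_c}$ agents lie within distance $T_c$ of it.
By \eqref{eq:d}, all their ideal queries and outputs are good with probability at least $3/4$.
At a good query every link $j\ge l+2$ has argument at most $2\delta$, so the correction vanishes.
On this event, induction over the rounds shows that the two runs agree at every agent whose distance from $i$ is at most the number of remaining communication rounds.
In particular they give the same output at $i$.

\emph{Conclusion.}
By Lemma~\ref{lem:func}, a good output of an agent of level below $k$ has error at least $5\varepsilon$. Thus
\[
\varepsilon\ge\frac1m\sum_i\EE\big[f(\hat x^{(i)})-f^*\big]\ge5\varepsilon\Big(\frac1m\sum_i\PP(\lev(i)<k)-\frac14\Big),
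\]
which gives $\frac1m\sum_i\PP(\lev(i)\ge k)\ge\frac12$.
On the static network $T'=T_c$ and $\ell=\Theta(\tau)$, so we are done.
On the random network, Markov's inequality shows that more than $4\pi T_c$ rounds are active with probability at most $1/4$.
So some realization with $T'\le4\pi T_c=\cO(T_c/\tau)$ has conditional average probability at least $1/4$. \qed

\end{document}
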